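# Boundedness of the Variational Bayes Solution in Balanced Homogeneous Networks, Where the Maximum Likelihood Estimator Can Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

In tensor decompositions and in nonlinear neural networks, the maximum likelihood (ML) estimator can diverge. Nakajima and Watanabe showed that the variational Bayes (VB) approach acts as a James-Stein type shrinkage in three-layer linear networks, and asked whether shrinkage keeps the VB estimator finite in models where the ML estimator diverges. We study this question for networks that are homogeneous in each layer, with Gaussian noise, Gaussian priors, and factorized Gaussian posteriors. The size of a solution is measured by a product of the norms of its layers. We introduce an algebraic condition, called balance, and prove that, in a nondegenerate balanced polynomial network, the size of every stationary point of the free energy is bounded by a polynomial in the norm of the data, uniformly as the prior becomes flat. For multilinear networks, balance is also necessary. Fully observed tensor networks are balanced, and so are fully connected bias-free networks of any depth with power activations and spanning inputs. For the corresponding leaky ReLU networks with a fully factorized posterior, we prove boundedness of the global minimizer. In these bounded cases, we derive the free energy, the generalization error, and the training error when the true map is of order $n^{-1/2}$. We also show that the exact Bayes posterior escapes to infinity in sufficiently wide networks of these kinds.

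## 1 Introduction

In many unidentifiable models, the set of realizable maps is not closed. The likelihood can then increase along a path on which some components grow without bound and almost cancel each other, so that the maximum likelihood (ML) estimator does not exist. This happens with positive probability in the canonical polyadic (CP) decomposition of tensors [de Silva and Lim, 2008]. Non-closedness is also known for tensor networks with cycles [Landsberg *et al.*, 2012] and for neural networks [Lim *et al.*, 2022]. The usual remedy is a penalty or a constraint, such as a bound on the coherence of the components [Lim and Comon, 2014]. The divergence returns when the remedy is relaxed.

The variational Bayes (VB) approach is widely applied to such models [Hinton and van Camp, 1993; Zhao *et al.*, 2015]. In three-layer linear neural networks (LNNs), it is asymptotically equivalent to a positive-part James-Stein (JS) type estimation whose degree of shrinkage does not depend on the prior variances [Nakajima and Watanabe, 2007]. For fully observed matrix factorization, it was later shown that the shrinkage survives under flat priors [Nakajima and Sugiyama, 2011], and the global solution was obtained [Nakajima *et al.*, 2013]. However, these analyses rest on the singular value decomposition, which also guarantees that the ML estimator is finite. Section 9.4 of [Nakajima and Watanabe, 2007] therefore raised the question whether shrinkage confines the VB estimator to a finite region in models where the ML estimator diverges.

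Other work has clarified the VB free energy of models in normal crossing form [Bhattacharya *et al.*, 2020] and of mixtures [Wang and Yang, 2024], and has given general risk bounds for tempered VB posteriors [Alquier and Ridgway, 2020]. Such risk bounds concern the fitted distribution, and deteriorate as the prior becomes flat. To our knowledge, no general condition for the boundedness of the VB solution has been published.

In this paper, we give such a condition. Under the Gaussian assumptions of Section 3, the major results are as follows:

1. In a nondegenerate polynomial network that is *balanced*, every solution of the variational condition has a size bounded by a polynomial in the norm of the data, uniformly as the prior becomes flat (Theorem 1).

   This includes local minima and saddle points. It applies to fully observed tensor networks, and to fully connected bias-free power networks whose inputs span the input space.

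2. In nondegenerate multilinear networks, balance is necessary and sufficient for boundedness at all data (Theorems 1 and 2).

   There is an unbalanced network in which the VB posterior diverges for all data, although the ML estimator always exists.

3. In fully connected bias-free leaky ReLU networks of any depth, with spanning inputs and a fully factorized posterior, the global minimizer is bounded (Theorem 3).

4. In nondegenerate balanced multilinear networks, the VB estimator retains two features of the positive-part JS estimator: it vanishes for small data, and its degree of shrinkage is asymptotically bounded by a parameter count (Theorem 4).

5. In the networks of items 1 and 3, when the true map is of order $n^{-1/2}$, one function determines the free energy, the generalization error, and the training error (Theorem 5). In those of item 1, the error at unseen inputs is also $O(n^{-1})$ (Theorem 6).

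Sections 2 and 3 describe the models and the learning methods. Section 4 recalls how the ML estimator diverges, and Section 5 introduces balance. The VB solution is analyzed in Section 6, and its generalization properties in Section 7. Sections 8 and 9 give discussion and conclusions.

## 2 Homogeneous Networks

Let $w=(w_1,\dots,w_\ell)\in\mathbb R^K$ be a parameter vector divided into $\ell\ge2$ *layers* $w_k\in\mathbb R^{K_k}$. A *network* is a continuous map $f:\mathbb R^K\to\mathbb R^D$ such that

$$f(s_1w_1,\dots,s_\ell w_\ell)=s_1^{d_1}\cdots s_\ell^{d_\ell}f(w)\qquad(s_k>0),\tag{1}$$

where the degrees $d_k$ are positive integers. The vector $f(w)$ lists the outputs at all the training inputs. We put

$$d=\sum_kd_k,\qquad \rho=\min_k K_k/d_k.\tag{2}$$

A layer is *narrow* if it attains this minimum, and *wide* otherwise.

A polynomial network is *multilinear* if all $d_k=1$. It is *nondegenerate* if the directional derivative $\partial_uf$ is not identically zero for any $u\ne0$. This only excludes fixed directions that never affect the output, and does not require identifiability.

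We consider two classes of examples.

**Tensor networks.** Each layer is an array that carries some of a finite set of indices. Some indices are external. Each of the others is carried by at least two layers and is summed over in the product of all the arrays. The result $f(w)$ is an array in the external indices, all of whose entries are observed. This class contains the CP model

$$f(w)=\sum_{h=1}^Ha_h\otimes b_h\otimes e_h,\tag{3}$$

as well as the Tucker, tensor train, and tensor ring models.

**Fully connected networks.** For nonzero inputs $x_i$ that span $\mathbb R^M$, let

$$f(w)=\big(W_\ell\,\psi(W_{\ell-1}\cdots\psi(W_1x_i))\big)_i,\tag{4}$$

where the matrices $W_k$ have arbitrary compatible sizes. We call Eq.(4) a *power network* if $\psi(z)=z^p$ for an integer $p\ge1$, in which case $d_k=p^{\ell-k}$. We call it a *leaky ReLU network* if $\psi(z)=\max(z,\alpha z)$ with $0<\alpha<1$, in which case $d_k=1$. An LNN is a power network with $\ell=2$ and $p=1$.

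## 3 Learning Methods

### 3.1 Bayes and Point Estimation

We observe $n$ independent samples $Y_1,\dots,Y_n$, modeled by $\mathcal N_D(f(w),I)$, and use the prior $\mathcal N_K(0,c^2I)$. A sufficient statistic is $y=n^{-1/2}\sum_jY_j$, and the Bayes posterior density is proportional to

$$\exp\Big(-\tfrac12\|y-\sqrt nf(w)\|^2-\tfrac1{2c^2}\|w\|^2\Big).\tag{5}$$

The maximum a posteriori (MAP) estimator maximizes Eq.(5), and the ML estimator minimizes $\|y-\sqrt nf(w)\|$.

In terms of $w/c$, Eq.(5) depends on $n$ and $c$ only through

$$\beta=nc^{2d}.\tag{6}$$

We assume $\beta\ge1$ throughout. The limit $\beta\to\infty$ with bounded $y$ has two meanings. For fixed $n$, it is the flat prior limit at an arbitrary data set. For fixed $c$, it is the large sample limit in the *delicate* situations where the true map is of order $n^{-1/2}$.

### 3.2 Variational Bayes Approach

Fix a partition of each layer into *blocks*. Let $\mathbb G$ be the group of invertible block diagonal matrices, and let $[X]$ be the block diagonal part of a matrix $X$. The trial distributions are $r=\mathcal N_K(\mu,\Sigma)$ with block diagonal $\Sigma\succ0$. Up to a term independent of $r$, twice the generalized free energy is

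$$\mathcal F(r)=E_r\|y-\sqrt nf(w)\|^2+c^{-2}E_r\|w\|^2-\log\det(c^{-2}\Sigma).\tag{7}$$

We call a stationary point of Eq.(7) a *solution* of the variational condition, and a global minimizer a *VB posterior*. A VB posterior exists because the last two terms are coercive.

In a multilinear network, the log-likelihood is quadratic in each block. The Gaussian form is then a consequence of the factorization, and the solutions are the fixed points of the usual iterative algorithm.

We write $\delta=\sqrt n\,E_rf(w)$ for the fitted value of $y$, and define the *size* of $r$ by

$$S(r)=n\prod_k\big(E_r\|w_k\|^2\big)^{d_k}.\tag{8}$$

For a point, we put $S(w)=n\prod_k\|w_k\|^{2d_k}$. The size is invariant under the rescalings of layers that leave $f$ unchanged. In Eq.(3), it bounds $n$ times the squared norm of each component.

Below, $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $n$, $c$, or $r$.

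## 4 Divergence of ML Estimator

Suppose that the infimum of $\|y-\sqrt nf(w)\|$ is not attained. Then $S(w)\to\infty$ along every minimizing sequence. Indeed, a subsequence of bounded size could be replaced by a bounded one with the same outputs, by rescaling the layers, and a limit point would attain the infimum. The MAP estimators form a minimizing sequence as $\beta\to\infty$, so their size diverges too.

In Eq.(3) with $2\times2\times2$ tensors and $H=2$, the infimum is not attained on a nonempty open set of data [de Silva and Lim, 2008]. The ML estimator therefore diverges with positive probability, whatever the true map is.

Divergence also occurs in leaky ReLU networks. Take two hidden units and the inputs $(1,0)$, $(0,1)$, $(0,-1)$. Let the targets of the two outputs be $(1,0,0)$ and $(0,1,-1)$. A unit with weights $(a,b)$ produces the vector $(\psi(a),\psi(b),\psi(-b))$. The units with weights $(1,\pm\eta)$ tend to the first target as $\eta\to0$, and their difference is proportional to the second. Thus the infimum is zero. An exact fit would require both units to lie in the span of the targets. This forces $b=0$ for both, so an exact fit is impossible.

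## 5 Balanced Networks

### 5.1 Definition

For a vector-valued polynomial $q(w)=\sum_\nu q_\nu w^\nu$, define the Fischer norm by $\|q\|_*^2=\sum_\nu\nu!\,\|q_\nu\|^2$. It is invariant under orthogonal changes of variables, and multiplication by a coordinate is adjoint to differentiation in that coordinate. Let $m(f)$ be the Gram matrix

$$m(f)_{ij}=\langle\partial_if,\partial_jf\rangle_*.\tag{9}$$

It has no entries between different layers, and it is positive definite exactly when $f$ is nondegenerate. In a multilinear network, it is the Fisher information matrix averaged over the standard normal distribution. Adjointness gives

$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\|f\circ e^{tX}\|_*^2=2\operatorname{tr}\big(Xm(f)\big).\tag{10}$$

In particular, the trace of $m(f)$ over layer $k$ is $d_k\|f\|_*^2$.

**Definition 1** *A polynomial network $f$ is balanced if there are $g\in\mathbb G$ and an invertible $D\times D$ matrix $T$ such that, for $\tilde f=Tf\circ g$, the matrix*

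$$P=I-[m(\tilde f)]\tag{11}$$

*is zero on the narrow layers and positive definite on the wide layers.*

It suffices that $[m(\tilde f)]$ be a positive multiple of the identity on each layer. Indeed, after scaling $T$ so that $\|\tilde f\|_*^2=\rho$, the multiple on layer $k$ is $\rho d_k/K_k$.

### 5.2 Examples

**Proposition 1** *Tensor networks are nondegenerate and balanced for every partition into blocks. Power networks are nondegenerate and balanced if the blocks of the first layer are its single weights, its rows, or the whole layer. The other layers may be partitioned arbitrarily.*

(Proof) In a tensor network, take two different entries of one layer. If they differ in an external index, the derivatives with respect to them occupy different outputs. Otherwise they differ in an index carried by another layer, and the derivatives have no monomial in common. Thus $m(f)$ is diagonal. Its diagonal entries on layer $k$ all equal the number of assignments of the indices not carried by that layer.

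For a power network, let $Q=\sum_ix_ix_i^\top$. Put $A_0=(\operatorname{diag}Q)^{-1/2}$ if the blocks of the first layer are single weights, and $A_0=Q^{-1/2}$ otherwise. Let $g$ replace $W_1$ by $W_1A_0$, which amounts to replacing $x_i$ by $\tilde x_i=A_0x_i$. Let $T$ multiply the outputs at $x_i$ by $\|\tilde x_i\|^{1-d_1}$.

For a fixed hidden unit, give grade $1$ to its incoming weights, grade $-p$ to its outgoing weights, and grade $0$ to the others. Every monomial of $\tilde f$ has total grade zero. Derivatives with respect to weights of different grades are therefore orthogonal. So are derivatives with respect to weights that enter different output units. Together with the permutation symmetry of the units, this shows that $m(\tilde f)$ is a positive multiple of the identity on each layer $k\ge2$, and has no entries between different rows of $W_1$.

Before multiplication by $T$, the derivative of the output at $\tilde x_i$ with respect to $(W_1)_{hj}$ is $\tilde x_{ij}$ times a polynomial that is homogeneous of degree $d_1-1$ in $W_1\tilde x_i$. By orthogonal invariance, the norm of this polynomial is a positive constant times $\|\tilde x_i\|^{d_1-1}$. Hence $m(\tilde f)$ on each row of $W_1$ is the same positive multiple of $A_0QA_0$. This matrix is positive definite, and its block diagonal part is the identity. (Q.E.D.)

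## 6 Theoretical Analysis

### 6.1 Variational Condition

Let $d_0$ be the sum of the degrees of the narrow layers, and put $\epsilon=\beta^{-1/d_0}\in(0,1]$. Set $\epsilon_k=\epsilon$ for narrow layers and $\epsilon_k=1$ for wide layers. We rescale the parameter by

$$v_k=w_k/(c\sqrt{\epsilon_k}).$$

From now on, $\mu$ and $\Sigma$ refer to $v$. We have $f(v)=\sqrt nf(w)$ and $S(r)=\prod_k(E_r\|v_k\|^2)^{d_k}$. Moreover, $\mathcal F=\rho\log\beta+F_\epsilon$, where

$$F_\epsilon(r;y)=E_r\|y-f(v)\|^2+\sum_k\epsilon_kE_r\|v_k\|^2-\log\det\Sigma.\tag{12}$$

Equation (12) also defines $F_0$, in which the narrow layers have no prior term.

Differentiating along $v_k\mapsto e^tv_k$, we see that every solution satisfies

$$d_k\tau+\epsilon_kE_r\|v_k\|^2=K_k,\qquad\text{where }\ \tau=E_r\|f(v)\|^2-y^\top\delta.\tag{13}$$

Since $\|\delta\|^2\le E_r\|f\|^2$, it follows that

$$-\tfrac14\|y\|^2\le\tau\le\rho,\qquad \big(E_r\|f\|^2\big)^{1/2}\le\|y\|+\sqrt\rho,\qquad \epsilon_kE_r\|v_k\|^2\le K_k+\tfrac14d_k\|y\|^2.\tag{14}$$

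These bounds alone allow the size to be of order $\beta$.

### 6.2 Variational Bayes Solution

**Theorem 1** *Let $f$ be a nondegenerate balanced polynomial network. There are constants $C$ and $a$, depending only on $f$ and the partition, such that every solution $r$, for every $\beta\ge1$ and every $y$, satisfies*

$$S(r)\le C(1+\|y\|)^a.\tag{15}$$

*Moreover, for each $R$, the solutions with $\|y\|\le R$ have $(\mu,\Sigma)$ in a compact subset of $\{\Sigma\succ0\}$ that does not depend on $\beta$.*

(The proof is given in Appendix A.)

In the CP model, for example, the components of the MAP estimator diverge with positive probability as the prior becomes flat. At the same data, the components of every VB fixed point remain bounded.

The next theorem shows that a condition on the network is needed.

**Theorem 2** *Let $\hat r$ be a VB posterior of a polynomial network $f$.*

*(i) If $f$ is multilinear and not balanced, then $S(\hat r)\to\infty$ as $\beta\to\infty$ at $y=0$.*

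*(ii) Suppose that there are $g\in\mathbb G$ and $\omega\in[0,\infty)^K$ such that $\omega^\top\nu\ge1$ for every monomial $w^\nu$ of $f\circ g$, and $\rho'=\sum_i\omega_i<\rho$. Then, for every $y$, there is $\kappa>0$ such that $S(\hat r)\ge\kappa\beta^{1-\rho'/\rho}$.*

(Proof) (i) Write $\Sigma=AA^\top$ with $A\in\mathbb G$. By multilinearity, $E_r\|f\|^2\ge\|f\circ A\|_*^2$, with equality at $\mu=0$. Hence the minimizer at $y=0$ has $\mu=0$.

Suppose that its size is bounded along a sequence $\epsilon\to0$. By Eq.(13), $E_r\|v_k\|^2$ takes the same value on all narrow layers, and lies in $[1,K_k]$ on each wide layer. Thus $\Sigma$ is bounded. Comparison with a fixed trial distribution bounds $-\log\det\Sigma$ from above. A subsequence therefore converges to a positive definite $\Sigma=AA^\top$, which minimizes $F_0$.

Differentiate $F_0$ along $Ae^{tX}$ for symmetric block diagonal $X$. By Eq.(10), the matrix $I-[m(f\circ A)]$ is zero on the narrow layers and equals $A^\top A$ on the wide layers. Thus $f$ is balanced, which is a contradiction.

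(ii) Use the variable $u=w/c$, and let $\Sigma_u$ be its covariance. Take as a trial distribution the law of $g\operatorname{diag}(\beta^{-\omega_i/2})z$, where $z$ is standard normal. It gives $\mathcal F\le\rho'\log\beta+C$. Hence the VB posterior has $\log\det\Sigma_u\ge-\rho'\log\beta-C$.

The numbers $s_k=E_{\hat r}\|u_k\|^2$ are bounded by Eq.(14). Since $K_k\ge\rho d_k$, we obtain

$$\log\det\Sigma_u\le\sum_kK_k\log s_k\le\rho\sum_kd_k\log s_k+C=\rho\log\big(S(\hat r)/\beta\big)+C.$$

Combining the two inequalities proves the claim. (Q.E.D.)

As an example, the composition of three causal filters observed for two time steps is

$$f=(a_0b_0e_0,\ a_1b_0e_0+a_0b_1e_0+a_0b_0e_1).$$

It is onto $\mathbb R^2$, so the ML estimator always exists. Put $\omega=1/2$ on $a_0,b_0,e_0$ and $\omega=0$ elsewhere. Then $\rho'=3/2<2=\rho$, and the size of the VB posterior grows at least like $\beta^{1/4}$ for all data.

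Boundedness is not limited to polynomial networks.

**Theorem 3** *Let $f$ be a leaky ReLU network, and let every weight be its own block. For each $R$, the VB posteriors with $\|y\|\le R$ have $(\mu,\Sigma)$ in a compact subset of $\{\Sigma\succ0\}$ that does not depend on $\beta\ge1$. In particular, their size is bounded. If there is one hidden layer, the same holds for all solutions.*

(The proof is given in Appendix B.)

### 6.3 James-Stein Type Shrinkage

The positive-part JS type estimator $\delta=(1-\chi/\|y\|^2)_+\,y$ vanishes for small $y$. It also satisfies $0\le(y-\delta)^\top\delta\le\chi$, where $\chi$ is the degree of shrinkage. Both features persist in models with no closed form solution.

**Theorem 4** *Let $f$ be a nondegenerate balanced multilinear network. There is $R_0>0$, independent of $\beta$, such that every solution with $\|y\|\le R_0$ has $\delta=0$. For each $R$, every solution with $\|y\|\le R$ satisfies*

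$$0\le(y-\delta)^\top\delta\le K-\rho+C_R\,\epsilon.\tag{16}$$

(Proof) Write $f(u;v_{-k})$ for $f$ with layer $k$ replaced by $u$. Scaling $\mu_k$ alone, and then $v_k-\mu_k$ alone, gives

$$E_r\|f(\mu_k;v_{-k})\|^2+\epsilon_k\|\mu_k\|^2=y^\top\delta,\tag{17}$$

$$E_r\|f(v_k-\mu_k;v_{-k})\|^2+\epsilon_kE_r\|v_k-\mu_k\|^2=K_k.\tag{18}$$

Jensen's inequality in Eq.(17) gives the lower bound in Eq.(16). The Efron-Stein inequality and Eq.(18) give $E_r\|f\|^2-\|\delta\|^2\le K$, that is, $(y-\delta)^\top\delta\le K-\tau$. By Eq.(13) and Theorem 1, $\tau\ge\rho-C_R\epsilon$. This proves the upper bound.

For $\|y\|\le1$, compactness and nondegeneracy bound the first term of Eq.(17) from below by $\kappa\|\mu_k\|^2$. Since $\delta=f(\mu)$ and $\mu$ is bounded,

$$\|\delta\|\le C\|\mu_1\|\|\mu_2\|\le C'\|y\|\|\delta\|.$$

Hence $\delta=0$ for small $y$. (Q.E.D.)

In an LNN with $M$ inputs, $N$ outputs, and $H\le\min(M,N)$ hidden units, we have $K-\rho=H\max(M,N)$. This is the total degree of shrinkage of the $H$ components found in [Nakajima and Watanabe, 2007].

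## 7 Generalization Properties

### 7.1 Free Energy, Generalization Error, and Training Error

Fix $c$, and let the true mean of each sample be $\theta/\sqrt n$, so that $y\sim\mathcal N_D(\theta,I)$. We denote the expectation over $y$ by $E_\theta$, and choose the VB posterior measurably.

Let $\tilde F(n)$ be the expected VB free energy, normalized by the true log-likelihood. Let $\tilde G(n)$ and $\tilde T(n)$ be the expected population and empirical Kullback-Leibler divergences from the true distribution to $\mathcal N_D(E_{\hat r}f(w),I)$. Explicitly,

$$2\tilde F(n)=E_\theta\mathcal F(\hat r)-K-D,\qquad 2n\tilde G(n)=E_\theta\|\delta-\theta\|^2,\qquad 2n\tilde T(n)=E_\theta\|y-\delta\|^2-D.$$

**Theorem 5** *Under the assumptions of Theorem 1 or Theorem 3, the minimum $U(y)=\min_rF_0(r;y)$ is attained, and $U$ is differentiable almost everywhere. At every point of differentiability, the fitted value of the VB posterior converges, as $\beta\to\infty$, to*

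$$\delta_\infty(y)=y-\tfrac12\nabla U(y),\tag{19}$$

*which does not depend on $c$. Moreover, the expectations below are finite, and*

$$2\tilde F(n)=\rho\log\beta+E_\theta U(y)-K-D+o(1),\tag{20}$$

$$2n\tilde G(n)\to E_\theta\|\delta_\infty(y)-\theta\|^2,\qquad 2n\tilde T(n)\to E_\theta\|y-\delta_\infty(y)\|^2-D.\tag{21}$$

(Proof) For fixed $y$, the minimizers $\hat r_\epsilon$ lie in a compact set. For every $r$,

$$F_0(\hat r_\epsilon;y)\le F_\epsilon(\hat r_\epsilon;y)\le F_\epsilon(r;y)\to F_0(r;y).$$

Hence every limit point minimizes $F_0$, and $\min F_\epsilon\to U(y)$.

The function $U(y)-\|y\|^2$ is a minimum of affine functions with slopes $-2E_rf(v)$. It is finite and concave, and therefore differentiable almost everywhere. At such a point, every minimizer has $E_rf(v)=\delta_\infty(y)$. This proves the convergence of the fitted value.

By Eq.(14), $\|\delta\|\le\|y\|+\sqrt\rho$. A fixed trial distribution and Eq.(27) in Appendix A give $|\min F_\epsilon|\le C(1+\|y\|^2)$. Dominated convergence yields Eqs.(20) and (21). (Q.E.D.)

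For an LNN, the free energy coefficient is $\rho/2=H\min(M,N)/2$, in agreement with Theorem 2 of [Nakajima and Watanabe, 2007] at true rank zero.

### 7.2 Error at Unseen Inputs

Large components that cancel at the training inputs need not cancel elsewhere. The polynomial bound of Theorem 1 controls this error in expectation.

**Theorem 6** *Let $f$ be as in Theorem 1, and let $f'$ be any network with the same layers and degrees. For each $R$ there is $C$ with the following property. If the true parameter satisfies $S(w^*)\le R$, then, for all $\beta\ge1$ and every measurable choice of a solution $r$,*

$$E_\theta E_r\|f'(w)-f'(w^*)\|^2\le C/n,\qquad\text{where }\ \theta=\sqrt nf(w^*).$$

(Proof) Homogeneity and continuity give $n\|f'(w)\|^2\le CS(w)$ and $\|\theta\|^2\le CR$. By the independence of the layers and the equivalence of Gaussian moments, $E_rS(w)\le CS(r)$. The right-hand side of Eq.(15) has bounded expectation for bounded $\theta$. (Q.E.D.)

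For $f'$, one may take the outputs at test inputs, or a single component of a CP model.

## 8 Discussion

### 8.1 Relation to Bayes Estimation

Theorem 1 has no counterpart for the exact Bayes posterior.

**Proposition 2** *Suppose that a network is linear in one layer and that $D<\rho$. For all $y$ and $R$, the Bayes posterior probability of $\{S(w)\le R\}$ tends to zero as $\beta\to\infty$.*

(Proof) Let $u=w/c$ follow the standard normal prior. Given the other layers, $f(u)$ is centered Gaussian with some covariance matrix $V$. Hence

$$Ee^{-\|y-\sqrt\beta f(u)\|^2/2}\ge e^{-\|y\|^2}E\det(I+2\beta V)^{-1/2}\ge\kappa\beta^{-D/2}.$$

Choose $s$ with $D<2s<\rho$. By Markov's inequality, the prior probability of the event is at most $(R/\beta)^s\prod_kE\|u_k\|^{-2sd_k}$, and these moments are finite. The posterior probability is therefore $O(\beta^{D/2-s})$. (Q.E.D.)

For fixed training inputs, the condition $D<\rho$ holds in Eq.(4) once the hidden layers are wide enough. In such networks, the boundedness of the VB posterior comes from the variational restriction.

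### 8.2 Relation to Invariant Theory

For a multilinear network at $y=0$, the variational condition is a scaling problem of the kind studied in [Gurvits, 2004; Bürgisser *et al.*, 2018]. Related problems govern the existence of the ML estimator of a Kronecker product covariance matrix [Améndola *et al.*, 2021; Derksen *et al.*, 2022]. Lemma 1 below is a version of the Kempf-Ness argument [Kempf and Ness, 1979; Richardson and Slodowy, 1990], and weights like those in Theorem 2 (ii) underlie the $G$-stable rank [Derksen, 2022].

Nonzero data destroy the convexity on which these arguments rely. Lemmas 2 and 3 show that the convex problem still controls every solution.

### 8.3 Scope of the Results

The exponent $a$ in Theorem 1 is not explicit. For polynomial networks that are not multilinear, Theorems 1 and 2 leave some borderline cases undecided. Our results do not cover the tanh and the plain ReLU activations. Finally, Theorem 1 holds for all data, but Theorems 5 and 6 concern true maps near zero. They do not describe redundant components that coexist with distinctly nonzero true components.

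## 9 Conclusions and Future Work

We have proved that, in nondegenerate balanced polynomial networks, all solutions of the variational condition remain bounded as the prior becomes flat, even at data for which the ML estimator diverges. In multilinear networks, balance is also necessary. The fully factorized VB posterior is bounded in leaky ReLU networks of any depth, and in these bounded cases we have derived the generalization properties near the zero map.

Future work includes extending the asymptotic analysis to arbitrary true maps, and treating activation functions that are not homogeneous.

## A Proof of Theorem 1

Let $\tilde f$, $g$, and $P$ be as in Definition 1. For $B\in\mathbb G$, define

$$\Phi(B)=\|\tilde f\circ B\|_*^2+\operatorname{tr}(PBB^\top)-\log\det(BB^\top).\tag{22}$$

It depends only on $BB^\top$.

Let $\Gamma$ be the closed subgroup of all $\gamma\in\mathbb G$ such that $\tilde f\circ\gamma=\tilde f$, $|\det\gamma|=1$, and $\gamma$ is the identity on the wide layers. Then $\Phi(\gamma B)=\Phi(B)$ for $\gamma\in\Gamma$. Let $\mathfrak p$ be the linear space of symmetric matrices in the Lie algebra of $\Gamma$. Its elements have trace zero.

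**Lemma 1** *We have $\Phi\ge\Phi(I)$. For each $R$, there is a compact subset of $\mathbb G$ such that every $B$ with $\Phi(B)\le R$ can be written as $B=e^ZB_0$, with $Z\in\mathfrak p$ and $B_0$ in that subset.*

(Proof) Let $X$ be symmetric and block diagonal, with eigenvalues $\xi_i$. In an orthonormal eigenbasis adapted to the blocks,

$$\Phi(e^{tX})=\sum_\nu a_\nu e^{2t\nu^\top\xi}+\sum_ip_ie^{2t\xi_i}-2t\sum_i\xi_i,\tag{23}$$

where $a_\nu\ge0$ and $p_i\ge0$, with $p_i>0$ on the wide layers. This function of $t$ is convex. By Eqs.(10) and (11), its derivative at zero is $2\operatorname{tr}X([m(\tilde f)]+P-I)=0$. Hence $\Phi\ge\Phi(I)$.

If Eq.(23) is not strictly convex, every exponent with a positive coefficient vanishes. The zero derivative then gives $\sum_i\xi_i=0$, so that $X\in\mathfrak p$. Consequently,

$$\Phi(e^X)=\Phi(I)\quad\Longrightarrow\quad X\in\mathfrak p.\tag{24}$$

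Compactness of the unit sphere and convexity now give

$$\Phi(e^X)\ge\Phi(I)+\kappa\|X\|\qquad(X\perp\mathfrak p,\ \|X\|\ge1),\tag{25}$$

where we use the Frobenius inner product.

Given $B$, minimize $\|\log(\gamma BB^\top\gamma^\top)\|^2$ over $\gamma\in\Gamma$. The minimum exists because this function is proper. At a minimizer, write $\gamma BB^\top\gamma^\top=e^{2X}$. For $Z\in\mathfrak p$, the derivative along $e^{tZ}\gamma$ is $8\operatorname{tr}(ZX)$. Hence $X\perp\mathfrak p$. Since $\Phi(e^X)=\Phi(B)\le R$, Eq.(25) bounds $X$.

Take the polar decompositions $\gamma B=e^XO_1$ and $\gamma^{-1}=e^ZO_2$. We have $\Phi(e^Z)=\Phi(\gamma^{-1})=\Phi(I)$, so $Z\in\mathfrak p$ by Eq.(24). Thus $B=e^Z(O_2e^XO_1)$ has the required form. (Q.E.D.)

Write a trial distribution as the law of $v=g(u+Bz)$, where $B\in\mathbb G$ and $z$ is standard normal. We need two properties of $f$:

$$E_r\|f(v)\|^2\ge\kappa\big(\|\tilde f\circ B\|_*^2+\|(\partial_u\tilde f)\circ B\|_*^2\big),\qquad f\circ(ge^Z)=f\circ g\quad(Z\in\mathfrak p).\tag{26}$$

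The second follows from the invertibility of $T$. For the first, note that the homogeneous parts of $\tilde f(u+Bz)$ of degrees $d$ and $d-1$ are $\tilde f\circ B$ and $(\partial_u\tilde f)\circ B$. A monomial $z^\nu$ is the Hermite polynomial $\mathrm{He}_\nu(z)$ plus terms whose degree is lower by at least two. The coefficients of these two parts are therefore also Hermite coefficients. The claim follows from orthogonality and $E\,\mathrm{He}_\nu(z)^2=\nu!$.

**Lemma 2** *Assume Eq.(26). For each $R$, the solutions with $0<\epsilon\le1$, $\|y\|\le R$, and $F_\epsilon(r;y)\le R$ lie in one compact subset of $\{\Sigma\succ0\}$.*

(Proof) We have $\|y-f\|^2\ge\frac12\|f\|^2-\|y\|^2$, and the prior term of the wide layers is at least $\kappa\operatorname{tr}(PBB^\top)$. Thus, for a sufficiently small constant $s\in(0,1)$, Eq.(26) gives

$$F_\epsilon(r;y)\ge F_0(r;y)\ge\Phi(sB)+s^2\|(\partial_u\tilde f)\circ B\|_*^2-\|y\|^2-C\tag{27}$$

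for every trial distribution.

Under the assumptions of the lemma, Lemma 1 gives $B=e^ZB_0$ with $Z\in\mathfrak p$ and $B_0$ in a compact set. Write $u=e^Zu_0$. Since $\tilde f\circ e^Z=\tilde f$, we have $(\partial_u\tilde f)\circ B=(\partial_{u_0}\tilde f)\circ B_0$. By nondegeneracy, its norm is at least $\kappa\|u_0\|$. Hence Eq.(27) bounds $u_0$.

It remains to bound $Z$. Put $\Lambda=g^\top g$ and $\Omega=u_0u_0^\top+B_0B_0^\top$, so that $\kappa I\preceq\Omega\preceq CI$. Replacing $Z$ by $(1+t)Z$ leaves $F_0$ unchanged and moves only the narrow layers. Because $r$ is stationary and $\epsilon>0$, the derivative of $E_r\|v\|^2$ along this path vanishes:

$$\operatorname{tr}(\Lambda Ze^Z\Omega e^Z)=0.$$

Let $\eta\ge0$ be the largest eigenvalue of $Z$. The operator norm of $(\eta I-Z)e^Z$ is at most $e^\eta$, since $xe^{-x}\le1$ for $x\ge0$. Therefore,

$$\kappa\,\eta\, e^{2\eta}\le\eta\operatorname{tr}(\Lambda e^Z\Omega e^Z)=\operatorname{tr}\big(\Lambda(\eta I-Z)e^Z\Omega e^Z\big)\le Ce^{2\eta}.$$

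Thus $\eta$ is bounded. Since $\operatorname{tr}Z=0$, so is $Z$. (Q.E.D.)

The next lemma removes the assumption on the free energy. Its proof differentiates along a curve of critical points, as in the usual proof of the semialgebraic Sard theorem. We use the following standard facts [Bochnak *et al.*, 1998; van den Dries, 1998].

- Projections of semialgebraic sets are semialgebraic, and a semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic function on $(0,t_0]$ is continuously differentiable and monotone near zero.
- A semialgebraic function on $[0,\infty)$ is eventually bounded by a polynomial.

**Lemma 3** *For a polynomial network and each $R$, the value $F_\epsilon(r;y)$ is bounded from above over all solutions with $0<\epsilon\le1$ and $\|y\|\le R$.*

(Proof) Let $\mathcal C_R$ be the set of all such $(\mu,\Sigma,\epsilon,y)$. It is semialgebraic, because the gradient of Eq.(12) is rational. By Eq.(14), every term of Eq.(12) except $-\log\det\Sigma$ is bounded on $\mathcal C_R$.

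Suppose that the claim fails. Then $\det\Sigma$ takes arbitrarily small values on $\mathcal C_R$. Hence there is a semialgebraic curve in $\mathcal C_R$, parametrized by $t=\det\Sigma\in(0,t_0]$. The free energy $F(t)$ along it tends to infinity as $t\to0$. After decreasing $t_0$, we may assume that the curve is continuously differentiable, and that $\epsilon(t)$ and all the coordinates of $y(t)$ are monotone.

By stationarity, the motion of $(\mu,\Sigma)$ does not contribute to the derivative of $F(t)$. Therefore,

$$F(t)=F(t_0)-\int_t^{t_0}\epsilon'\sum_{k\ \mathrm{narrow}}E_r\|v_k\|^2\,\mathrm ds-2\int_t^{t_0}(y-\delta)^\top y'\,\mathrm ds.\tag{28}$$

The last integral is bounded, because $y-\delta$ is bounded and $y$ has bounded variation. If $\epsilon'\ge0$, the first integral is nonnegative. If $\epsilon'\le0$, then $\epsilon\ge\epsilon(t_0)>0$ on the whole curve, and the first integral is bounded by Eq.(14). In both cases $F(t)$ is bounded from above, which is a contradiction. (Q.E.D.)

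Lemmas 2 and 3 prove the compactness statement of Theorem 1. The function $R\mapsto\sup_{\mathcal C_R}S(r)$ is therefore finite. It is nondecreasing and semialgebraic, and hence at most $C(1+R)^a$. Taking $R=\|y\|$ gives Eq.(15). (Q.E.D.)

## B Proof of Theorem 3

Let $f^{\mathrm{lin}}$ be the network with the same architecture and $\psi(z)=z$. By Proposition 1, it has a balanced form $\tilde f=Tf^{\mathrm{lin}}\circ g$ with diagonal $g$. We verify Eq.(26) for the leaky ReLU network $f$ and this $\tilde f$.

An element $Z\in\mathfrak p$ assigns a number to each weight. These numbers sum to zero along every path from an input to an output, because every such path gives a monomial of $\tilde f$. The sum $\pi(h)$ along a path from an input to a unit $h$ is therefore independent of the path, and $\pi$ vanishes at the inputs and the outputs. The matrix $e^Z$ multiplies the weight from $i$ to $h$ by $e^{\pi(h)-\pi(i)}$. Since $\psi$ is positively homogeneous, this preserves $f$. As $g$ commutes with $Z$, the second property in Eq.(26) follows.

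For the first property, fix an input $x$. Let $z_k$ be the pre-activation vector of layer $k$, with $a_0=x$ and $a_k=\psi(z_k)$. Let $\bar W_k$, $N_k$, and $V_k$ be the matrices of the means, the squared means, and the variances of the weights in layer $k$. Squares and inequalities of vectors are taken entrywise. Put

$$q_k=E_rz_k^2,\qquad s_k=V_kE_ra_{k-1}^2.$$

Given the earlier layers, the entries of $z_k$ are independent, and $s_k$ is the mean of their conditional variances. Moreover, $q_k=s_k+E_r(\bar W_ka_{k-1})^2$.

The inequalities $|\psi(z)|\ge\alpha|z|$ and $|\psi(z)-\psi(z')|\ge\alpha|z-z'|$ show that $\psi$ preserves at least the fraction $\alpha^2$ of any second moment and any variance. For $k\ge2$, we bound $E_r(\bar W_ka_{k-1})^2$ from below by the mean conditional variance given the first $k-2$ layers. This gives

$$s_k\ge\alpha^2V_kq_{k-1},\qquad q_k\ge s_k+\alpha^2N_ks_{k-1}.$$

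Starting from $s_1=V_1x^2$ and $q_1=V_1x^2+(\bar W_1x)^2$, induction yields

$$q_\ell\ge\alpha^{2(\ell-1)}\Big(V_\ell\cdots V_1x^2+V_\ell\cdots V_2(\bar W_1x)^2+\sum_{k=2}^\ell V_\ell\cdots V_{k+1}N_kV_{k-1}\cdots V_1x^2\Big).\tag{29}$$

Sum Eq.(29) over the outputs and the training inputs, and put $A=\Sigma^{1/2}$. The first term in parentheses gives $\|f^{\mathrm{lin}}\circ A\|_*^2$, and the remaining terms give $\|(\partial_\mu f^{\mathrm{lin}})\circ A\|_*^2$. This proves Eq.(26).

For $\|y\|\le R$, the minimum of $F_\epsilon$ is bounded from above by comparison with a fixed trial distribution. Lemma 2 then proves the statement on VB posteriors.

With one hidden layer, $F_\epsilon$ and its derivatives are built from algebraic operations, the exponential, the logarithm, and the Gaussian distribution function. They are therefore definable in an o-minimal structure [Wilkie, 1999]. The first three facts listed before Lemma 3 hold in every such structure, with "definable" in place of "semialgebraic" [van den Dries, 1998]. The proof of Lemma 3 thus applies unchanged, and Lemma 2 covers all solutions. (Q.E.D.)
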